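# Benign Overfitting in Linear Classifiers with Arbitrary Noise Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum margin classifier can fit noisy labels and still be nearly optimal on test data. For two-cluster mixtures, Hashimoto et al. (2025) proved this under weak moment assumptions, and Kondo (2025) added a bias term. Both require nearly orthogonal noise vectors, a property weakened by any component that the samples share. We remove this requirement: the noise vectors may be dependent, nearly parallel, or deterministic. The test error is governed by the trace of the inverse Gram matrix of a *random half* of them. Under two nondegeneracy conditions, we bound the excess error by this quantity with a universal constant whenever the label noise rate is at most $0.09$. If the trace has the same order on the half and on the full sample, every rate below $1/2$ is allowed. If it also has that order on smaller subsamples, the underlying signal-to-noise bound is tight. Some such restriction is necessary: at rates of $0.47$ or more, there are geometries on which the bound tends to zero but the classifier is no better than chance.

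## 1 Introduction

Models that can memorize random labels often generalize when trained on real ones (Zhang et al., 2017). When the real labels are noisy, this is called benign overfitting (Bartlett et al., 2020). Its standard test case in classification is the maximum margin classifier on a mixture $x=y\mu+z$. Most guarantees for this model rest on near-orthogonality of the noise vectors (Chatterji and Long, 2021; Cao et al., 2021; Wang and Thrampoulidis, 2022; Frei et al., 2023). Typically every point is then a support vector, and the classifier equals the least squares interpolator (Hsu et al., 2021). Other work allows a few large covariance eigenvalues (Minsker et al., 2021; Tsigler et al., 2025), or treats independent samples whose features behave like Gaussians (Montanari et al., 2023).

Hashimoto et al. (2025) asked how universal the phenomenon is. They dispensed with light tails and equal norms, but kept near-orthogonality. Kondo (2025) observed that even an intercept interferes with it, because all samples then share a coordinate, and restored it by requiring more dimensions. An intercept is the mildest shared component. Batch effects, near-duplicates and serial dependence create correlations that do not disappear as the dimension grows.

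We therefore study the classifier for an arbitrary nonsingular Gram matrix, where it has no closed form. Our starting point is that a minimum norm problem with randomly oriented inequality constraints has the same solution, in law, as least squares on a random half of the constraints. The underlying bijection is known in linear complementarity (Stickney and Watson, 1978; Szabó and Welzl, 2001), and Kabluchko (2023) proves a related identity for hyperplane arrangements. It does not apply directly to classification, where each constraint points toward its label. We connect the two problems by convexity and an interpolation argument.

The paper makes three contributions.

1. We bound the random-label margin of any linearly independent point set, from both sides, by least squares on about half of the points.
2. We prove benign overfitting, with or without a bias term, assuming neither near-orthogonality nor independence of the noise vectors. We also give a corresponding lower bound.
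3. We show that this universality depends on the noise rate. It holds up to $0.09$ and fails from $0.47$ on.

## 2 Preliminaries and Problem Setup

### 2.1 Model

The training inputs are $x_i=y_i\mu+z_i\in\mathbb R^p$ for $i\in[n]$, with $\mu\neq0$, and the observed labels are $\sigma_i=s_iy_i$. The following three objects are independent:

1. the classes $y_i$, which are i.i.d. uniform signs;
2. the flips $s_i\in\{\pm1\}$, which are i.i.d. with $\mathbb P(s_i=-1)=\eta<1/2$;
3. the matrix $Z$ with rows $z_i$, which has an **arbitrary** distribution.

A test point $x=y\mu+z$ with observed label $sy$ is drawn independently in the same way. Its noise $z$ may have any law with a finite second moment. Model (EM) of Hashimoto et al. (2025) is a special case.

### 2.2 The Inhomogeneous Classifier

Following Kondo (2025), put $\tilde x=(x,1)$, $\tilde z=(z,1)$ and $\tilde\mu=(\mu,0)$. The maximum margin classifier is
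$$\hat w=\arg\min\{\|w\|:\ \sigma_i\langle w,\tilde x_i\rangle\ge1\text{ for all }i\}.$$
On separable data, gradient descent on the logistic loss with a small step size converges to its direction (Soudry et al., 2018). Deleting the last coordinate gives the homogeneous classifier, and the same proofs apply to it.

Let $R$ be the probability that $sy\langle\hat w,\tilde x\rangle\le0$, given the training data. Define the signal-to-noise ratio $\hat\gamma=\langle\hat w,\tilde\mu\rangle_+/\|\hat w\|$. Markov's inequality gives
$$R\le\eta+\|\mathbb E[\tilde z\tilde z^\top]\|\,\hat\gamma^{-2}.\tag{1}$$
Overfitting is *benign* if $R\to\eta$ in probability.

### 2.3 Notations and Key Events

Write $\tilde z_i=c_i\tilde\mu+u_i$ with $u_i\perp\tilde\mu$, so that $c_i=\langle z_i,\mu\rangle/\|\mu\|^2$. Let $U$ have rows $u_i$. We assume throughout that $K=UU^\top$ is almost surely invertible, which makes the data separable.

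For $T\subseteq[n]$, let $Q_T$ be the inverse of the principal submatrix $K_T$, padded with zeros to size $n\times n$. Set
$$\Lambda_T=\operatorname{tr}Q_T=\sum_{i\in T}\operatorname{dist}\big(u_i,\operatorname{span}\{u_j:j\in T\setminus\{i\}\}\big)^{-2}.$$
Let $S_q$ contain each index independently with probability $q$, independently of $Z$.

Fix $0<\underline\Lambda\le\overline\Lambda$ and $\varepsilon,\delta\in(0,1)$. We say that **condition $G_q$** holds if, with probability at least $1-\delta$ over $Z$ and $T=S_q$,
$$\underline\Lambda\le\Lambda_T\le\overline\Lambda\qquad\text{(range of the trace)},\tag{2}$$
$$\|Q_T\|\le\varepsilon\Lambda_T\qquad\text{(no dominant direction)},\tag{3}$$
$$c^\top Q_Tc\le\varepsilon\Lambda_T\qquad\text{(little noise along the signal)}.\tag{4}$$

*Remark.* Event (2) only names two quantiles, which may be far apart. Event (3) allows $K$ to be arbitrarily ill-conditioned. For orthogonal vectors, it says that no single term dominates $\sum_{i\in T}\|u_i\|^{-2}$.

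## 3 Main Results

### 3.1 Random Labels

The observed labels are uniform and independent of the $u_i$. Hence
$$\mathcal N=\min\{\|v\|^2:\ \sigma_i\langle v,u_i\rangle\ge1\text{ for all }i\}$$
is the cost of memorizing random labels, and $\mathcal N^{-1/2}$ is the random-label margin.

**Theorem 1 (Random-Label Margin).** *Let $k\ge1$ be an integer and $q_k=\frac12+\frac1{2k}$. For every fixed $Z$,*
$$\mathbb E\,\Lambda_{S_{1/2}}\le\mathbb E\,\mathcal N\le2k\,\mathbb E\,\Lambda_{S_{q_k}}.$$
*Moreover, $G_{1/2}$ implies $\mathcal N\ge\underline\Lambda/2$, and $G_{q_k}$ implies $\mathcal N\le4k\overline\Lambda$, each with probability at least $1-C_k(\delta+\varepsilon)$.*

Cover (1965) showed that random labels on $n$ generic points become separable at dimension about $n/2$. Theorem 1 is a counterpart for the size of the margin.

*Proof sketch.* Replacing each required margin $1$ by an independent sign relaxes the problem, and turns it into least squares on a random half. For the upper bound, we split the points into $k$ groups and add $k$ vectors. Each fits one group exactly and has the correct signs elsewhere. See Appendix A.2.1.

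### 3.2 Noisy Case

**Theorem 2 (Arbitrary Noise Geometry).** *Assume $G_{1/2}$ and one of the following:*

*(i) $\eta\le0.09$;*

*(ii) $G_1$ also holds, with the same parameters, and $\overline\Lambda\le D\underline\Lambda$.*

*Then, with probability at least $1-C(\delta+\varepsilon)$,*
$$\hat\gamma^{-2}\le C\Big(\overline\Lambda+\frac1{\underline\Lambda\|\mu\|^4}\Big),\qquad R\le\eta+C\,\|\mathbb E[\tilde z\tilde z^\top]\|\Big(\overline\Lambda+\frac1{\underline\Lambda\|\mu\|^4}\Big).$$
*In case (i), $C$ is universal. In case (ii), it depends only on $\eta$ and $D$.*

*Proof sketch.* Suppose $c=0$. A classifier with $\langle w,\tilde\mu\rangle=a$ must obtain the margins $1-as_i$ from the noise vectors. Their mean is $1-a(1-2\eta)$, which saves $a(1-2\eta)\sqrt{\mathcal N}$ in norm. We show that their fluctuations cost less than this when $\eta\le0.09$. The comparison must hold for the same labels $\sigma$, so equalities in law are not enough. We obtain it by moving from sparse to dense random margins in small steps, using the random half at each step. Case (ii) follows from Theorem 1 and a quadratic bound. See Appendix A.2.2.

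Even event (3) can be dropped, at the price of a failure probability of order $\eta$.

**Theorem 3 (Any Invertible Gram Matrix).** *Suppose $|\langle z_i,\mu\rangle|\le\|\mu\|^2/8$ for all $i$. There is a universal $C$ such that, with probability at least $1-C\eta$,*
$$R\le\eta+C\,\|\mathbb E[\tilde z\tilde z^\top]\|\Big(\mathcal N+\frac1{\mathcal N\|\mu\|^4}\Big).$$

*Proof sketch.* An integration by parts replaces the concentration supplied by (3). See Appendix A.2.3.

### 3.3 Sharpness

**Theorem 4 (Lower Bound).** *Let $\eta>0$ and $k\ge1$, and assume $G_q$ for $q\in\{\eta/2,\,1/2,\,q_k\}$. With probability at least $1-C_k(\delta+\varepsilon)$,*
$$\hat\gamma^{-2}\ge C_k^{-1}\Big(\underline\Lambda+\frac1{\overline\Lambda\|\mu\|^4}\Big).$$

*Proof sketch.* The flipped points alone force the first term. The second arises because the classifier uses little of the signal when memorization is cheap. See Appendix A.2.4.

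**Theorem 5 (Failure at High Noise).** *Fix $\eta\in[0.47,1/2)$. There is a sequence of deterministic noise matrices, with rows orthogonal to $\mu$, for which $G_{1/2}$ holds with $\varepsilon,\delta\to0$ and $\underline\Lambda\asymp\overline\Lambda\to0$, and yet $\hat\gamma\to0$ in probability. This holds for every choice of $\|\mu\|$. With standard Gaussian test noise, $R\ge1/2-o_P(1)$.*

*Proof sketch.* We construct pairs of points whose fitting cost, when their labels agree, depends on the larger of their two required margins. Using the signal raises that margin whenever either label is flipped. At high noise this outweighs the saving. See Appendix A.2.5.

### 3.4 Isotropic Case

Let the columns of $Z$ be i.i.d. $N(0,A)$, where $A$ is a nonsingular $n\times n$ correlation matrix. Each $z_i$ is then $N(0,I_p)$, and $A$ describes the dependence between samples. Let the test noise be $N(0,I_p)$.

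**Corollary 6.** *Fix $\eta\in(0,1/2)$, and let $n,\|\mu\|\to\infty$ with $p\ge2n$. Suppose that for each fixed $q\in(0,1]$, with probability tending to one,*
$$\operatorname{tr}(A_{S_q}^{-1})\asymp n_{\rm eff},\qquad\|A_{S_q}^{-1}\|=o(n_{\rm eff}).$$
*Then overfitting is benign if*
$$p\gg n_{\rm eff}\qquad\text{and}\qquad\|\mu\|\gg(p/n_{\rm eff})^{1/4}.$$
*These conditions are also necessary when $\mathbf 1^\top A^{-1}\mathbf 1=O(p)$. If $\eta\le0.09$, sufficiency requires the hypothesis only for $q=1/2$.*

The proof is in Appendix A.3.1.

## 4 Discussion

### 4.1 Comparison of Assumptions and Interpretation

| Result | Noise vectors | Main geometric requirement | Noise rate |
|---|---|---|---|
| Hashimoto et al.; Kondo | i.i.d. | normalized Gram matrix within $O(\eta/\sqrt n)$ of $I_n$ | $\eta<1/2$ |
| Theorem 2(ii) | any joint law | $G_{1/2}$ and $G_1$, comparable traces | $\eta<1/2$ |
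| Theorem 2(i) | any joint law | $G_{1/2}$ | $\eta\le0.09$ |
| Theorem 3 | any joint law | $K$ invertible, all $c_i\in[-\frac18,\frac18]$ | failure probability $C\eta$ |

*Table 1: Requirements for test-error bounds under label noise.*

**The bias term.** An intercept adds $\mathbf 1\mathbf 1^\top$ to the Gram matrix. This can make all the normalized vectors nearly parallel. But if (3) holds without the intercept, $\Lambda_T$ falls by at most a fraction $\varepsilon$ (Lemma 13).

**The nearly orthogonal case.** Let $\Delta=\operatorname{diag}(\|z_i\|)$ and $\check Z=\Delta^{-1}Z$. Suppose only that $\|\check Z\check Z^\top-I_n\|\le1/2$ and $\|\check Z\mu\|\le\|\mu\|/2$. Without the intercept, $K$ then lies between $\Delta^2/4$ and $3\Delta^2/2$. For fixed $q$, it follows that $\Lambda_{S_q}\asymp\sum_i\|z_i\|^{-2}$ and that (3) and (4) hold with high probability, provided
$$\max_i\|z_i\|^{-2}+\|\check Z\mu\|^2/\|\mu\|^4\ll\sum_i\|z_i\|^{-2}.$$
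The right side is, up to constants, the quantity $n\rho$ of the two earlier papers. For fixed $\eta>0$, Theorem 2(ii) therefore recovers their bound while allowing a Gram-matrix error of constant size.

### 4.2 Implications

Corollary 6 gives exact thresholds far from orthogonality. Let $\tau\in(0,1]$, and consider either of two designs:

- independent clusters of size at least two, with correlation $1-\tau$ inside each cluster;
- a time series with $A_{ij}=(1-\tau)^{|i-j|}$.

In both, $n_{\rm eff}=n/\tau$ (Appendix A.3.1). Overfitting is benign exactly when $p\gg n/\tau$ and $\|\mu\|^4\gg\tau p/n$. Thus dependence raises the dimension needed and lowers the signal needed. Correlated noise makes memorization expensive, so the classifier turns to the signal sooner.

### 4.3 Limitations and Future Work

We do not know the largest rate for which Theorem 2(i) holds, or whether Theorem 5 has a version with i.i.d. noise vectors. We do not track the improvement of the bound as $\eta\to0$. As in the earlier papers, (1) uses the spectral norm and can be loose for spiked test noise. Finally, the random half arises from balanced classes, so imbalance needs another argument.

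## 5 Conclusion

In the two-cluster model, benign overfitting does not require nearly orthogonal noise. It is governed by the cost of memorizing random labels, which can be estimated by least squares on about half of the sample. At low noise rates the resulting bound holds uniformly over nondegenerate geometries, including those created by an intercept. At high noise rates no such uniform statement is true.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Y. Cao, Q. Gu, M. Belkin (2021). Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*.
- N. Chatterji, P. Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*.
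- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro (2023). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*.
- I. Hashimoto, S. Volgushev, P. Zwiernik (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.
- D. Hsu, V. Muthukumar, J. Xu (2021). On the proliferation of support vectors in high dimensions. *AISTATS*.
- Z. Kabluchko (2023). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. *Discrete Comput. Geom.*
- Y. Kondo (2025). Benign overfitting in linear classifiers with a bias term. arXiv:2511.12840.
- S. Minsker, M. Ndaoud, Y. Shen (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.
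- A. Montanari, F. Ruan, B. Saeed, Y. Sohn (2023). Universality of max-margin classifiers. arXiv:2310.00176.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- A. Stickney, L. Watson (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.*
- T. Szabó, E. Welzl (2001). Unique sink orientations of cubes. *FOCS*.
- A. Tsigler, L. Chamon, S. Frei, P. Bartlett (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.
- K. Wang, C. Thrampoulidis (2022). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.*
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals (2017). Understanding deep learning requires rethinking generalization. *ICLR*.

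## A Appendix

Appendix A.1 studies the cost of fitting random margins. Appendix A.2 proves the theorems, and Appendix A.3 proves the corollary.

Products of vectors are coordinatewise. We write $m=1-2\eta$ and $\|g\|_T^2=g^\top Q_Tg$. Note that $Z,\sigma,s$ are independent and $\sigma$ is uniform. "W.h.p." means with probability at least $1-C(\delta+\varepsilon)$, with $C$ as in the statement being proved. We may assume that $\varepsilon$ is below any given such constant, since otherwise the claim is vacuous for large $C$.

### A.1 Analysis of Random Margins

For $t\in\mathbb R^n$, possibly with negative entries, define
$$\Psi(t)=\min\{\|v\|:\ \sigma_i\langle v,u_i\rangle\ge t_i\text{ for all }i\}.$$
This function is finite, nondecreasing, positively homogeneous and subadditive, hence convex. Also $\Psi(\mathbf 1)=\sqrt{\mathcal N}$.

#### A.1.1 The Active Set

**Lemma 7.** *Fix $Z$, $g\in\mathbb R^n$ and $I\subseteq[n]$. Given signs $(\sigma_i)_{i\notin I}$, let $v$ minimize $\|v\|$ subject to*
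$$\langle v,u_i\rangle=g_i\quad(i\in I),\qquad\sigma_i(\langle v,u_i\rangle-g_i)\ge0\quad(i\notin I).$$
*There is a bijection from these sign vectors to the sets $T\supseteq I$ such that $v=U^\top Q_Tg$ and $\sigma_i(Q_Tg)_i\ge0$ for $i\notin I$. When $I=\emptyset$, for every $g'\in\mathbb R^n$,*
$$\Psi(\sigma g)=\|g\|_T,\qquad g'^\top Q_Tg\le\Psi(\sigma g')\,\|g\|_T.\tag{5}$$

*Proof.* Put $r=K\lambda-g$. By the KKT conditions, $U^\top\lambda$ is the minimizer exactly when $r_I=0$ and, for $i\notin I$,
$$\sigma_i\lambda_i\ge0,\qquad\sigma_ir_i\ge0,\qquad\lambda_ir_i=0.$$
The minimizer is unique and the $u_i$ are linearly independent, so $\lambda$ is unique.

For $T\supseteq I$, take $\lambda=Q_Tg$. Then $\lambda$ vanishes off $T$ and $r$ vanishes on $T$. Each $\lambda_i+r_i$ is a nonzero linear function of $g$, because the coefficient of $g_i$ is $(Q_T)_{ii}>0$ or $-1$. Call $g$ generic if none of these functions vanishes for any $T$.

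For generic $g$, the KKT conditions hold with $\sigma_i=\operatorname{sgn}(\lambda_i+r_i)$. These signs determine $\lambda$, and hence $T=I\cup\operatorname{supp}\lambda$. The map from sets to signs is therefore injective, and it is bijective by counting. For any other $g$, take generic vectors converging to $g$ along which the bijection is constant, and pass to the limit in the KKT conditions.

Now let $I=\emptyset$. We have $\|v\|^2=g^\top Q_TKQ_Tg=\|g\|_T^2$. If $v'$ attains $\Psi(\sigma g')$, then
$$\|v'\|\|v\|\ge\sum_i(\sigma_i\lambda_i)\,\sigma_i\langle v',u_i\rangle\ge\lambda^\top g'.\qquad\square$$

For $I=\emptyset$ we call $T$ the *active set of $g$*. If several bijections work, we use the first in a fixed ordering. **If $\sigma$ is independent of $(Z,g)$ together with some further variables, then $T$ is distributed as $S_{1/2}$ and is independent of all of them.** Indeed, conditionally on these variables, $T$ is a bijective image of the uniform vector $\sigma$.

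**Lemma 8.** *Let $Z,T$ be fixed and satisfy (3). Let $(g_i,g_i')_{i\in T}$ be i.i.d. centered pairs with entries in $[-1,1]$. For $x>0$,*
$$\mathbb P\big(|g'^\top Q_Tg-\mathbb E[g_ig_i']\Lambda_T|>x\Lambda_T\big)\le2\varepsilon/x^2.$$

*Proof.* The summands $(Q_T)_{ii}g_ig_i'$ and $(Q_T)_{ij}(g_i'g_j+g_j'g_i)$, $i<j$, are uncorrelated. So the variance is at most $2\|Q_T\|_F^2\le2\varepsilon\Lambda_T^2$. Apply Chebyshev's inequality. $\square$

#### A.1.2 Comparison with the Random-Label Cost

Call $\xi$ a *$\pi$-sign vector* if it is independent of $(Z,\sigma)$ and has i.i.d. entries equal to $1$ and $-1$ with probability $\pi$ each, and to $0$ otherwise. By symmetry, $Z$, $\sigma$ and $\sigma\xi$ are then independent.

**Lemma 9.** *Under $G_{1/2}$, each of the following holds w.h.p., with a universal constant.*

*(a) $\underline\Lambda/2\le\Psi(h)^2\le2\overline\Lambda$ for a $\frac12$-sign vector $h$.*

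*(b) $\Psi(\pm\sigma c)^2\le\overline\Lambda$ and $\Psi(\pm\sigma c)\le0.006\sqrt{\mathcal N}$.*

*(c) $\Psi(\xi)\le0.43\sqrt{\mathcal N}$ for a $0.09$-sign vector $\xi$.*

*Proof.* (a) Apply (5), (2) and Lemma 8 to $g=\sigma h$.

(b) The first bound follows from (5), (4) and (2) with $g=\pm c$. For the second, let $h$ be a $\frac12$-sign vector, $\theta=0.001$, and $T$ the active set of $g=\pm c+\theta h$. Then $h$ is independent of $(Z,T)$. W.h.p. $\|h\|_T^2\ge\Lambda_T/2$, and so $\|c\|_T\le\theta\|h\|_T/2$ by (4). Using (5) and $\Psi(\sigma h)\le\sqrt{\mathcal N}$,
$$\tfrac\theta2\|h\|_T^2\le h^\top Q_Tg\le\sqrt{\mathcal N}\,\|g\|_T\le\tfrac{3\theta}2\sqrt{\mathcal N}\,\|h\|_T.$$
Hence $\|h\|_T\le3\sqrt{\mathcal N}$. Subadditivity gives $\Psi(\pm\sigma c)\le\|g\|_T+\theta\sqrt{\mathcal N}\le5.5\,\theta\sqrt{\mathcal N}$.

(c) Let $\xi'$ have independent uniform signs where $\xi$ vanishes, and zeros elsewhere. For $0\le j\le M$, put $t_j=\xi+(j/M)\xi'$ and $g_j=\sigma t_j$. The family $(g_0,\dots,g_M)$ is independent of $(Z,\sigma)$. Its coordinates have covariances
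$$b_{jl}=0.18+0.82\,jl/M^2.$$
Let $T_j$ be the active set of $g_j$, and fix $x\in(0,0.18)$. By (5), Lemma 8 and a union bound, with probability at least $1-M(\delta+4\varepsilon/x^2)$,
$$\frac{\Psi(t_{j+1})}{\Psi(t_j)}\ge\frac{g_{j+1}^\top Q_{T_j}g_j}{g_j^\top Q_{T_j}g_j}\ge\frac{b_{j,j+1}-x}{b_{jj}+x}\qquad\text{for all }j<M.$$
As $x\to0$ and then $M\to\infty$, the product of the right sides tends to
$$\exp\int_0^1\frac{0.82\,\theta}{0.18+0.82\,\theta^2}\,d\theta=\frac1{\sqrt{0.18}}>\frac1{0.43}.$$
Fix absolute constants $M,x$ for which the product exceeds $1/0.43$. The claim follows because $t_0=\xi$ and $t_M\le\mathbf 1$. $\square$

**Lemma 10.** *For every $Z$ and every $\eta$-sign vector $\xi$, we have $\mathbb P(\Psi(\xi)>\sqrt{\mathcal N}/8)\le C\eta$ with $C$ universal.*

*Proof.* Fix $Z$ and call the event $\mathcal B$. Let $h$ be independent of everything else, with i.i.d. entries of density $\frac34(1-x^2)$ on $[-1,1]$. Put $g_0=\sigma\xi$, $\theta=1/32$ and $g=g_0+\theta h$. Let $T$ be the active set of $g$, and set
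$$\lambda=Q_Tg,\qquad W=\sum_i(1-h_i^2)(Q_T)_{ii}.$$
By (5), $h^\top\lambda\le\sqrt{\mathcal N}\|g\|_T\le2\mathcal N$. Therefore
$$\|g\|_T^2=g_0^\top\lambda+\theta h^\top\lambda\le(\|g_0\|_T+\theta\sqrt{\mathcal N})\|g\|_T.$$
Also $\|g\|_T=\Psi(\sigma g)\ge\Psi(\xi)-\theta\sqrt{\mathcal N}$. On $\mathcal B$, these two bounds give $\|g_0\|_T\ge\sqrt{\mathcal N}/16$.

For fixed $(\sigma,\xi)$, the map $h\mapsto\lambda$ is piecewise linear. It is continuous because the KKT solution is unique, and its Jacobian is $\theta Q_T$ almost everywhere. Integration by parts gives $\mathbb E_h[h_i\lambda_i]=\frac14\mathbb E_h[(1-h_i^2)\partial_i\lambda_i]$. Summing over $i$,
$$\mathbb E_hW=\frac4\theta\,\mathbb E_h[h^\top\lambda]\le256\,\mathcal N.$$
So, conditionally on $\mathcal B$, with probability at least $1/2$ we have $T\ne\emptyset$ and $\|g_0\|_T^2/W\ge2^{-17}$.

Unconditionally, $T,g_0,h$ are independent. Given $T\neq\emptyset$, Jensen's inequality yields
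$$\mathbb E\big[\|g_0\|_T^2/W\mid T\big]=2\eta\,\mathbb E[\Lambda_T/W\mid T]\le2\eta\,\mathbb E[(1-h_1^2)^{-1}]=3\eta.$$
Markov's inequality gives $\mathbb P(\mathcal B)/2\le3\cdot2^{17}\eta$. $\square$

**Lemma 11.** *Let $\eta\le\pi\le1/2$, let $\xi$ be a $\pi$-sign vector, and let $\beta,x>0$. Then*
$$\mathbb P\big(\Psi(m\mathbf 1-s)>2(1-\eta)(\beta+x)\sqrt{\mathcal N}\big)\le x^{-1}\,\mathbb P\big(\Psi(\xi)>\beta\sqrt{\mathcal N}\big).$$

*Proof.* Couple $\xi$ to $s$ coordinatewise so that $s_i=-1$ implies $\xi_i=1$. Since $\xi_i$ is centered, $\mathbb E[\xi_i\mid s_i=1]=-\eta/(1-\eta)$. Thus $m\mathbf 1-s=2(1-\eta)\mathbb E[\xi\mid s]$. By Jensen's inequality and $\Psi(\xi)\le\sqrt{\mathcal N}$,
$$\Psi(m\mathbf 1-s)\le2(1-\eta)\sqrt{\mathcal N}\Big(\beta+\mathbb P\big(\Psi(\xi)>\beta\sqrt{\mathcal N}\mid Z,\sigma,s\big)\Big).$$
Apply Markov's inequality to the conditional probability. $\square$

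#### A.1.3 The Weight on the Signal

Write $w=a\tilde\mu/\|\mu\|^2+v$ with $v\perp\tilde\mu$. The $i$th constraint becomes $\sigma_i\langle v,u_i\rangle\ge1-a(s_i+\sigma_ic_i)$. Hence $\hat a=\langle\hat w,\tilde\mu\rangle$ minimizes the convex function
$$J(a)=a^2/\|\mu\|^2+F(a)^2,\qquad F(a)=\Psi(\mathbf 1-as-a\sigma c),$$
and $\|\hat w\|^2=J(\hat a)\le J(0)=\mathcal N$.

If $\Psi(\sigma c)\le\sqrt{\mathcal N}$ and $a\ge0$, subadditivity gives $\sqrt{\mathcal N}\le F(a)+2a\sqrt{\mathcal N}$. So
$$F(a)^2\ge(1-2a)_+^2\,\mathcal N\ge(1-4a)\,\mathcal N.\tag{6}$$

**Lemma 12.** *Suppose $\Psi(\sigma c)\le\sqrt{\mathcal N}$, and that for some $\kappa\in(0,1]$ we have $F(a)^2\le(1-\kappa a)\mathcal N$ on $[0,\kappa]$. Then*
$$\hat\gamma^{-2}\le\frac{256}{\kappa^4}\Big(\|\hat w\|^2+\frac1{\mathcal N\|\mu\|^4}\Big).$$

*Proof.* Let $a_0=\frac\kappa2\min\{1,\mathcal N\|\mu\|^2\}$. Then $J(a_0)\le(1-\kappa a_0/2)\mathcal N<J(0)$, so $\hat a>0$ by convexity. Comparing with (6) gives
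$$\hat a\ge\frac{\kappa a_0}8=\frac{\kappa^2}{16}\min\{1,\mathcal N\|\mu\|^2\}.$$
Substitute this into $\hat\gamma^{-2}=\|\hat w\|^2/\hat a^2$, and use $\|\hat w\|^2\le\mathcal N$ when $\mathcal N\|\mu\|^2<1$. $\square$

### A.2 Proofs of Main Theorems

#### A.2.1 Proof of Theorem 1

**Lower bounds.** For a $\frac12$-sign vector $h$, we have $\mathcal N\ge\Psi(h)^2$. By (5), $\Psi(h)^2$ has mean $\mathbb E\Lambda_{S_{1/2}}$. Lemma 9(a) gives the probability bound.

**Upper bounds.** Assign each index independently and uniformly to one of $I_1,\dots,I_k$. Then $\mathcal N\le k\sum_l\Psi(\mathbf 1_{I_l})^2$.

Fix $I=I_l$, condition on $Z,I,\sigma_I$, and apply Lemma 7 with $g=\sigma\mathbf 1_I$. Its minimizer is feasible for $\Psi(\mathbf 1_I)$, so $\Psi(\mathbf 1_I)^2\le\|g\|_T^2$. Here $T\setminus I$ is a uniform subset of $I^c$. Thus $T$ is distributed as $S_{q_k}$ and is independent of $Z$. Given $(Z,T)$, the entries $g_i$, $i\in T$, are i.i.d. and symmetric, with variance $1/(kq_k)=2/(k+1)$.

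Taking expectations gives $\mathbb E\mathcal N\le\frac{2k^2}{k+1}\mathbb E\Lambda_{S_{q_k}}$. Under $G_{q_k}$, Lemma 8 gives $\Psi(\mathbf 1_{I_l})^2\le4\overline\Lambda/(k+1)$ for all $l$ w.h.p. $\square$

#### A.2.2 Proof of Theorem 2

By Lemma 9, w.h.p. $\mathcal N\ge\underline\Lambda/2$ and $\Psi(\sigma c)\le\sqrt{\mathcal N}$. Also $2\|\mu\|^{-2}\le\overline\Lambda+1/(\underline\Lambda\|\mu\|^4)$. By Lemma 12 and (1), it suffices to prove the decrease of $F$ required in Lemma 12, together with
$$\|\hat w\|^2\le C(\overline\Lambda+\|\mu\|^{-2}).\tag{7}$$

**Case (i): decrease of $F$.** Lemma 9(c) and Lemma 11, with $\beta=0.43$ and $x=0.005$, give $\Psi(m\mathbf 1-s)\le0.87(1-\eta)\sqrt{\mathcal N}$ w.h.p. For $0\le a\le1$, write
$$\mathbf 1-as-a\sigma c=(1-am)\mathbf 1+a(m\mathbf 1-s)+a(-\sigma c).$$
Subadditivity and Lemma 9(b) yield
$$F(a)\le\big(1-a(0.124-1.13\,\eta)\big)\sqrt{\mathcal N}\le(1-0.02\,a)\sqrt{\mathcal N}.$$
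So we may take $\kappa=0.02$.

**Case (i): proof of (7).** For each $i$, let $(h_i^1,h_i^2,h_i^3)$ be uniform on the four sign triples with product $1$. Its sum is $3$ with probability $1/4$ and $-1$ otherwise. Since $\eta\le1/4$, we can couple the triples to $s$ so that $\mathbf 1-2s\le h^1+h^2+h^3$. Each $h^l$ is a $\frac12$-sign vector. By Lemma 9(a) and (b), w.h.p.
$$F(2)\le\sum_l\Psi(h^l)+2\Psi(-\sigma c)\le7\,\overline\Lambda^{1/2}.$$
Now (7) follows from $\|\hat w\|^2\le J(2)$.

**Case (ii).** Theorem 1 with $k=1$ gives $\|\hat w\|^2\le\mathcal N\le4\overline\Lambda$ w.h.p., which proves (7).

Let $v=U^\top\lambda$ attain $\Psi(\mathbf 1)$ and put $\alpha=\sigma\lambda$. The KKT conditions give $\sum_i\alpha_i=\lambda^\top K\lambda=\mathcal N$. The vector $v-aU^\top K^{-1}(y+c)$ is feasible for $F(a)$, so
$$F(a)^2\le\mathcal N-2a(\alpha^\top s+\lambda^\top c)+a^2\|y+c\|_{[n]}^2.$$
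W.h.p. $\overline\Lambda\le2D\mathcal N$, and $G_1$ and Lemma 8 give
$$\|\alpha\|^2\le\|K^{-1}\|\mathcal N\le2D\varepsilon\mathcal N^2,\qquad|\lambda^\top c|\le\sqrt{\mathcal N}\|c\|_{[n]}\le\sqrt{2D\varepsilon}\,\mathcal N,$$
$$\|y+c\|_{[n]}^2\le6\overline\Lambda\le12D\mathcal N.$$
Given $(Z,\sigma)$, the sum $\alpha^\top s$ has mean $m\mathcal N$ and variance at most $\|\alpha\|^2$. By Chebyshev's inequality, $\alpha^\top s+\lambda^\top c\ge m\mathcal N/2$ w.h.p. Hence $F(a)^2\le(1-ma+12Da^2)\mathcal N$ for $a\ge0$, and we may take $\kappa=m/(24D)$. $\square$

#### A.2.3 Proof of Theorem 3

We may assume $\eta\le1/16$, so that $m\ge7/8$. Lemmas 10 and 11, with $\pi=\eta$ and $\beta=x=1/8$, give $\Psi(m\mathbf 1-s)\le\sqrt{\mathcal N}/2$ with probability at least $1-C\eta$. Monotonicity gives $\Psi(\pm\sigma c)\le\sqrt{\mathcal N}/8$.

The decomposition used in case (i) then gives $F(a)\le(1-a/4)\sqrt{\mathcal N}$ on $[0,1]$. Apply Lemma 12 with $\kappa=1/4$, the bound $\|\hat w\|^2\le\mathcal N$, and (1). $\square$

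#### A.2.4 Proof of Theorem 4

If $\hat a\le0$, then $\hat\gamma=0$ and the bound is trivial. The inequalities below concern outcomes with $\hat a>0$.

**First term.** Let $h$ be a $\frac12$-sign vector independent of $s$, and let $\hat v$ be the part of $\hat w$ orthogonal to $\tilde\mu$. At each flipped index,
$$\sigma_i\langle\hat v,u_i\rangle\ge1+\hat a-\hat a\sigma_ic_i\ge\hat a\,\sigma_i(h_i-c_i).$$
Condition on $(Z,s,h)$ and apply Lemma 7 to the flipped points alone, with $g=h-c$. This gives $\|\hat v\|/\hat a\ge\|h-c\|_T$, where $T$ is a uniform subset of the flipped set. So $T$ is distributed as $S_{\eta/2}$ and is independent of $(Z,h)$. By Lemma 8 and (4), w.h.p.
$$\hat\gamma^{-1}\ge(2^{-1/2}-\sqrt\varepsilon)\,\Lambda_T^{1/2}\ge\underline\Lambda^{1/2}/2.$$

**Second term.** By Lemma 9(b), (6) holds w.h.p. Together with $J(\hat a)\le\mathcal N$, it gives $\hat a\le4\mathcal N\|\mu\|^2$.

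If $\hat a\le1/4$, then $\|\hat w\|^2\ge\mathcal N/4$ by (6), so $\hat\gamma^{-2}\ge1/(64\mathcal N\|\mu\|^4)$. If $\hat a>1/4$, then $\mathcal N\|\mu\|^2>1/16$, and the same bound follows from $\hat\gamma\le\|\mu\|$. Finally, $\mathcal N\le4k\overline\Lambda$ w.h.p. by Theorem 1. $\square$

#### A.2.5 Proof of Theorem 5

We specify $K^{-1}$ and use the identity $\Psi(t)^2=\min\{f^\top K^{-1}f:\sigma f\ge t\}$.

**Step 1: One block.** Let $d$ be large and even. On the coordinates $(f_1,\dots,f_d,f',f'')$, define
$$\mathcal E(f)=\frac1d\sum_jf_j^2+\frac{f'^2+f''^2}2+\sqrt d\,\ell(f)^2,\qquad\ell(f)=\frac1d\sum_j(-1)^jf_j-\frac{f'-f''}2.$$
Let $e(a)$ be the expected minimum of $\mathcal E$ subject to $\sigma f\ge t$, where $t=\mathbf 1-as$. Put $\bar t=1-am$. In computing $e(a)$, we absorb $(-1)^j$ into $f_j$ and $\sigma_j$. By symmetry we also take $\sigma'=1$.

**Step 2: Upper bound on $e(0)$.** If $\sigma''=1$, take $f=\sigma$, with mean cost $2+d^{-1/2}$. If $\sigma''=-1$, take $f'=1$, $f''=-1$ and $f_j=1+2\sigma_j$, with mean cost $6+4d^{-1/2}$. Hence
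$$e(0)\le4+3d^{-1/2}.$$

**Step 3: Lower bound on $e(a)$ for $a\ge0$.** For every real $\nu$, we have $\sqrt d\,\ell^2\ge-2\nu\ell-\nu^2d^{-1/2}$. Therefore
$$\mathcal E(f)+\frac{\nu^2}{\sqrt d}\ge\frac1d\sum_j(f_j^2-2\nu f_j)+\Big(\frac{f'^2}2+\nu f'\Big)+\Big(\frac{f''^2}2-\nu f''\Big).$$
We bound the right side using $f^2\ge\pm2f-1$.

If $\sigma''=1$, choose $\nu=\operatorname{sgn}(t'-t'')$, which is independent of $(\sigma_j,t_j)$. The $j$th summand is at least $2(1-\nu\sigma_j)t_j-1$. The last two terms total at least $t'+t''+|t'-t''|-1$. The mean of the right side is thus at least $4\bar t-2+4a\eta(1-\eta)$.

If $\sigma''=-1$, choose $\nu=3$. The $j$th summand is at least $-9$ when $\sigma_j=1$, and at least $8t_j-1$ when $\sigma_j=-1$. The last two terms total at least $4t'+4t''-1$. The mean is thus at least $12\bar t-6$.

Averaging the two cases gives
$$e(a)\ge4+2a\big[\eta(1-\eta)-4(1-2\eta)\big]-5d^{-1/2}.$$
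The bracket is positive for $\eta\in[0.47,1/2)$. With $a_d=d^{-1/4}$, we get $e(a_d)>e(0)$ for large $d$.

**Step 4: Many blocks.** Let $K^{-1}$ be $a_d/B$ times the direct sum of $B$ copies of the matrix of $\mathcal E$. In the original coordinates $\ell(\mathbf 1)=0$, so $\mathbf 1^\top K^{-1}\mathbf 1=2a_d<1$. Hence $K-\mathbf 1\mathbf 1^\top$ is positive definite. It is the Gram matrix of some vectors $z_i\perp\mu$ in $\mathbb R^{n+1}$. For these vectors $c=0$ and $UU^\top=K$.

Before scaling, each block contributes to $\Lambda_{S_{1/2}}$ an independent amount whose mean lies in $[1,5]$. The lower bound holds because $\mathcal E$ dominates the diagonal form given by its first two terms. The upper bound follows from Theorem 1 and Step 2. For fixed $d$, we also have $\|Q_T\|\le\|K^{-1}\|=O(1/B)$.

Let $B$ grow sufficiently fast with $d$. By the law of large numbers, $G_{1/2}$ holds with $\underline\Lambda=a_d/2$, $\overline\Lambda=6a_d$ and $\varepsilon,\delta\to0$. For the same reason, $F(a_d)>F(0)$ with probability tending to one.

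**Step 5: Test error.** On the last event $J(a_d)>J(0)$, so $\hat a<a_d$ by convexity. If $\hat a>0$, then $\|\hat w\|\ge F(\hat a)\ge(1-a_d)\sqrt{\mathcal N}$. Also $\mathcal N\ge2a_d$, since each block costs at least $2$ before scaling. Thus $\hat\gamma=O(\sqrt{a_d})\to0$.

For Gaussian test noise, $X=y\langle\hat w,\tilde z\rangle/\|\hat w\|$ is symmetric. Its absolute value is that of a Gaussian variable with second moment one, so $\mathbb P(|X|\le x)\le Cx$. Hence
$$R\ge\eta+m\,\mathbb P(X<-\hat\gamma)\ge1/2-C\hat\gamma.\qquad\square$$

### A.3 Supplementary Material

#### A.3.1 Proof of Corollary 6

We have $K=K^0+\mathbf 1\mathbf 1^\top$, where $K^0=A^{1/2}\Xi\Xi^\top A^{1/2}$ and $\Xi$ is an $n\times(p-1)$ standard Gaussian matrix. The singular values of $\Xi$ lie within $\sqrt n+x$ of $\sqrt{p-1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). So $C^{-1}pA\preceq K^0\preceq CpA$ with probability tending to one, and principal submatrices inherit these bounds.

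By Lemma 13, $\Lambda_T\asymp n_{\rm eff}/p$ and $\|Q_T\|=o(\Lambda_T)$ for $T=S_q$. Since $c\sim N(0,A/\|\mu\|^2)$, we have $c^\top Q_Tc=O_P(n/(p\|\mu\|^2))$. This is $o_P(\Lambda_T)$, because $(A_T^{-1})_{ii}\ge1$ forces $n_{\rm eff}\gtrsim n$. Thus $G_q$ holds with $\varepsilon,\delta\to0$, and Theorem 2 gives both sufficiency claims.

For necessity, Theorem 4 with $k=1$ gives
$$\hat\gamma^{-2}\gtrsim\frac{n_{\rm eff}}p+\frac p{n_{\rm eff}\|\mu\|^4}.$$
Write $\hat w=(w_0,b)$ and $\hat v=U^\top\lambda$. Then
$$b^2=(\mathbf 1^\top\lambda)^2\le\big(\mathbf 1^\top(K^0)^{-1}\mathbf 1\big)\,\lambda^\top K^0\lambda\le C\|w_0\|^2.$$
So $\hat a/\|w_0\|\le C\hat\gamma$. Restricting to a test class with $yb\le0$ gives $R-\eta\ge\frac m2\Phi(-C\hat\gamma)$, where $\Phi$ is the normal distribution function. Benign overfitting therefore requires $\hat\gamma\to\infty$, and both conditions follow. $\square$

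**The examples of Section 4.2.** Both designs satisfy $A\succeq(\tau/2)I_n$ and $\mathbf 1^\top A^{-1}\mathbf 1\le n$. Both contain at least $n/3$ disjoint pairs with correlation $1-\tau$. A fraction $q^2+o_P(1)$ of these pairs lies in $T=S_q$, and each such pair has $(A_T^{-1})_{ii}\ge1/(2\tau)$. Hence $\operatorname{tr}(A_T^{-1})\asymp n/\tau$ and $\|A_T^{-1}\|\le2/\tau$.

#### A.3.2 Auxiliary Lemma

**Lemma 13 (Adding an Intercept).** *Let $K=K^0+\mathbf 1\mathbf 1^\top$ with $K^0$ positive definite, and define $Q_T^0$ from $K^0$ as in Section 2.3. Then $Q_T\preceq Q_T^0$ and*
$$\operatorname{tr}Q_T^0-\|Q_T^0\|\le\Lambda_T\le\operatorname{tr}Q_T^0.$$

*Proof.* By the Sherman–Morrison formula, $Q_T^0-Q_T$ is positive semidefinite of rank at most one. It is dominated by $Q_T^0$, so its trace is at most $\|Q_T^0\|$. $\square$
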